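\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1:}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\title{Capacity of the Filtered Gaussian Primitive Diamond Channel with Many Relays and Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user with power $P$ reaches a destination through relays that have independent Gaussian noises and share a total fronthaul rate $C$. We determine the capacity in the limit of many relays, for all $P$ and $C$, when the destination may broadcast acknowledgments to the relays. It equals $\min_{0<\theta\le1}\{\theta C+(1-\theta)B(P/\theta)\}$, where $B$ is the decode and forward (DF) rate with unlimited fronthaul. The result covers finitely many relay types, with finite impulse response filters or with multiple antennas. The required acknowledgment rate vanishes in the limit, and the formula is a strong converse bound for any number of relays and any feedback to them. The optimal frequency allocation is water-filling over a lowered noise floor. Without feedback the capacity remains open. For the flat channel with enough relays, however, our scheme without feedback strictly outperforms time sharing between DF and Gaussian compress and forward (CF) at every $C>B(P)$.
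\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} cloud and cell-free radio access networks, many radio heads hear one user and report to a central processor over digital links. The primitive diamond channel, a version of the parallel relay network \cite{schein}, is the basic model of this situation. A relay can use decode and forward (DF), which wastes no fronthaul but gains nothing from the other observations. It can use compress and forward (CF), which combines the observations but spends fronthaul on noise. Katz, Peleg and Shamai \cite{kps} optimized time sharing between the two for a pair of filtered Gaussian relays. They asked whether relays that decode only part of the information can do better. Behind this question lies the capacity itself.

For relays that are oblivious of the codebook, see \cite{sanderovich,aguerri}. For two unrestricted relays, an upper bound below the cut-set bound was given in \cite{wu} and recently rederived in \cite{gunduz}. It does not meet the time sharing rate, which is still the benchmark there. Exact results for perfectly correlated noises appear in \cite{guo}. For many relays, an approximate capacity is known when the second hop is wireless \cite{niesen}. The source coding counterpart, the Gaussian CEO problem with a total rate constraint, was solved in the limit of many encoders in \cite{oohama}.

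We solve the channel coding problem in that same limit, with one addition to the model: the destination may broadcast acknowledgments to the relays. Their rate tends to zero as the number of relays grows. The limiting capacity of the flat channel is
\begin{equation}\label{flat}
\min_{0<\theta\le1}\Big\{\theta C+\frac{1-\theta}{2}\log\Big(1+\frac P\theta\Big)\Big\}.
\end{equation}
The same form holds with filters and with multiple antennas.

In the optimal scheme the message has many small parts, each sent at a rate too high for a typical relay. Now and then the noise at a relay points along one part, and that relay decodes it. The fronthaul carries the parts and the identities of these lucky relays. The parts are correlated so that each is decoded in the presence of all the others, with no interference cancellation and no loss of rate. Acknowledgments serve only to suppress duplicate reports.

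Several ingredients come from earlier work. The converse adapts the reverse hypercontractivity argument of Liu and \"Ozg\"ur \cite{liuozgur}, which builds on \cite{lhv}, to many interacting relays. Our main contribution is a scheme that meets it. Threshold decoding of dictionaries comes from sparse superposition codes \cite{joseph}, and the selection of correlated entries from Marton coding \cite{marton}. Acknowledged forwarding by whichever relay decodes is familiar for fading channels \cite{zhao}. Reporting the position of an extreme Gaussian sample is used for correlation estimation in \cite{hadar}.

Section \ref{prelim} collects known results. Section \ref{capacity} proves the capacity theorem. Section \ref{flatsec} treats the flat channel, including operation without feedback. Section \ref{selective} treats filters, Section \ref{properties} gives the optimal frequency allocation, and Section \ref{conclusions} lists what remains open.

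\subsection{System model}
Signals are real and logarithms are natural. There are finitely many relay types $k$, and $L$ relays of each type. In $n$ channel uses the user sends a $d\times n$ matrix $X$, and relay $i$ of type $k$ receives
\[
Y_i=H_kX+N_i .
\]
The matrices $H_k$ are fixed, known and not all zero. All noise entries are independent $\mathcal N(0,1)$. Every codeword satisfies $\tr XX^T\le nP$, where $P>0$. The \emph{flat channel} has $d=1$ and one type, with $H_1=1$. Filters are introduced in Section \ref{selective}.

The relays then send messages to the destination. The order and lengths of these messages are fixed in advance, and their total length is at most $nC$ nats. Thus $C$ is the total fronthaul rate, whereas in \cite{kps} it is the rate of one link. The code may choose how to divide $C$. Our schemes give equal shares to relays of the same type, so with one type each link has rate $C/L$.

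\emph{Without feedback}, each message is a function of the observation of its sender. \emph{With feedback}, the destination may, between messages, broadcast to all relays any function of what it has received. The feedback rate is the total length of these broadcasts divided by $n$. The user never receives feedback. The two capacities, under average error probability, are denoted
\[
R_L^{0}(P,C)\le R_L^{\rm fb}(P,C).
\]

\section{Preliminaries}\label{prelim}
\subsection{Compress and forward}
Consider the flat channel with a Gaussian codebook and Gaussian quantization. If relay $i$ spends rate $r_i$ on describing its noise, the CF rate of \cite{sanderovich} is at most $C-\sum r_i$ and at most $\frac12\log(1+P\sum(1-e^{-2r_i}))$. With $\rho=\sum r_i$, this gives for every $L$
\begin{equation}\label{cf}
R_{CF}\le\max_{\rho\ge0}\min\big\{\tfrac12\log(1+2\rho P),\,C-\rho\big\}.
\end{equation}
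We call the fronthaul rate of a scheme minus its message rate its \emph{overhead}.

\subsection{Decode and forward}
The sum capacity of the broadcast channel from the user to one relay of each type is \cite{vjg,vt}
\begin{equation}\label{B}
B(\Pi)=\max\ \frac12\log\det\Big(I+\sum_kH_k^TQ_kH_k\Big),
\end{equation}
where $\Pi$ is the power and the maximum is over $Q_k\succeq0$ with $\sum\tr Q_k\le\Pi$. Hence DF achieves $\min\{C,B(P)\}$ without feedback. For the flat channel $B(P)=\frac12\log(1+P)$. We need the standard optimality conditions for (\ref{B}).

\head{Lemma 1} For each $\Pi>0$ there are $\lambda>0$ and finitely many \emph{beams} $j$ with the following properties. Beam $j$ has a type $k(j)$, a unit vector $u_j$ and a power $q_j>0$. With $h_j=H_{k(j)}^Tu_j$ and $A=I+\sum_jq_jh_jh_j^T$,
\begin{align}
&\textstyle\sum_jq_j=\Pi,\qquad B(\Pi)=\frac12\log\det A,\nonumber\\
&H_kA^{-1}H_k^T\preceq\lambda I\quad\text{for all }k,\label{kkt}\\
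&h_j^TA^{-1}h_j=\lambda,\qquad \tr(I-A^{-1})=\lambda\Pi.\nonumber
\end{align}
Both $B$ and $\lambda$ are continuous in $\Pi$.
\head{Proof} See Appendix \ref{app1}.

\subsection{Time sharing}
Give CF a fraction $T\in[0,1]$ of the time, a part $E\in[0,P]$ of the average power, and an average overhead $\varrho\in[0,C]$. Give the rest to DF. By (\ref{cf}), for every $L$ the time sharing scheme of \cite{kps} on the flat channel has rate at most
\begin{align}
R_{TS}&=\max_{T,E,\varrho}\min\{\Psi(T,E,\varrho),\,C-\varrho\},\label{ts}\\
\Psi&=\tfrac{1-T}2\log\big(1+\tfrac{P-E}{1-T}\big)+\tfrac T2\log\big(1+\tfrac{2\varrho E}{T^2}\big).\nonumber
\end{align}
A term whose time fraction is zero is read as zero. Then $\Psi$ is continuous, so the maximum is attained.

\subsection{Upper bounds}
The cut-set bound tends to $C$ as $L\to\infty$ and says little here. We use instead the following case of Borell's reverse hypercontractive inequality \cite{borell}; see also \cite[Sec.~III]{liuozgur}.

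\head{Lemma 2} Let $N,N'$ be independent standard Gaussian vectors. For every vector $x$, Borel set $\cA$ and $0<\theta<1$,
\begin{multline*}
\E\log\Pp\big(x+\sqrt\theta N+\sqrt{1-\theta}N'\in\cA\,\big|\,N\big)\\
\ge\frac{\log\Pp(x+N\in\cA)}{1-\theta}.
\end{multline*}

\section{Capacity analysis}\label{capacity}
Define
\begin{equation}\label{F}
F(P,C)=\min_{0<\theta\le1}\{\theta C+(1-\theta)B(P/\theta)\}.
\end{equation}
Whenever $\theta$ is fixed, $A$, $\lambda$ and the beams are those of Lemma 1 with $\Pi=P/\theta$.

\subsection{Upper bound}
\head{Theorem 1} For every $L$ and $n$, and any feedback to the relays, a code with at least $e^{nR}$ messages is decoded correctly with probability at most $e^{-n(R-F(P,C))}$. In particular $R_L^{\rm fb}(P,C)\le F(P,C)$.

\head{Proof} Let $t$ denote the list of all fronthaul messages. It takes at most $e^{nC}$ values, which proves the bound for $\theta=1$. Fix $\theta<1$.

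The list $t$ determines all the feedback. So $t$ occurs exactly when $Y_i\in\cA_{i,t}$ for every $i$, where $\cA_{i,t}$ is the set of observations on which relay $i$, given that feedback, sends its messages in $t$. Therefore
\[
\Pp(t|x)=\prod_i\Pp(Y_i\in\cA_{i,t}\,|\,X=x).
\]

Let $\pi$ be the law of a $d\times n$ matrix $Z$ with independent $\mathcal N(0,\frac\theta\lambda I)$ columns. Run the same relay protocol on the artificial observations
\[
\tilde Y_i=H_kZ+N_i'+\sqrt{1-\theta}\,N_i''.
\]
Here $k$ is the type of relay $i$, all the noises are independent and Gaussian, and $N_i''$ is standard. The columns of $N_i'$ are independent with covariance $\theta(I-H_kA^{-1}H_k^T/\lambda)$, which is positive semidefinite by (\ref{kkt}). The resulting law of the list is
\[
\mu(t)=\E_\pi\prod_i\Pp(\tilde Y_i\in\cA_{i,t}\,|\,Z).
\]

For a codeword $x$, let $\pi_x$ be the law of $x$ plus a matrix with independent $\mathcal N(0,\frac\theta\lambda A^{-1})$ columns. By the power constraint and Lemma 1,
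\begin{align*}
\KL(\pi_x\|\pi)&=\frac n2\Big[\log\det A-\tr(I-A^{-1})\Big]+\frac{\lambda\tr xx^T}{2\theta}\\
&\le nB(P/\theta).
\end{align*}
Under $\pi_x$, each $H_kZ+N_i'$ equals $H_kx$ plus white noise of variance $\theta$. A change of measure, Jensen's inequality and Lemma 2 give
\begin{align*}
\log\mu(t)+nB(P/\theta)&\ge\sum_i\E_{\pi_x}\log\Pp(\tilde Y_i\in\cA_{i,t}|Z,N_i')\\
&\ge\frac{\log\Pp(t|x)}{1-\theta}.
\end{align*}
This holds for every codeword. Hence the probability of correct decoding is at most
\[
e^{-nR}\sum_t\max_x\Pp(t|x)\le e^{-nR+n(1-\theta)B(P/\theta)}\sum_t\mu(t)^{1-\theta}.
\]
By H\"older's inequality the last sum is at most $e^{n\theta C}$.\done

\subsection{Coding scheme}\label{scheme}
Fix $0<\theta<1$. We aim at the rate and overhead
\begin{equation}\label{target}
R_\theta=B\Big(\frac P\theta\Big)+\frac{(1-\theta)\lambda P}{2\theta},\quad
\rho_\theta=\frac{(1-\theta)^2\lambda P}{2\theta^2}.
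\end{equation}
With $C_\theta=R_\theta+\rho_\theta$ they satisfy
\begin{equation}\label{touch}
R_\theta=\theta C_\theta+(1-\theta)B(P/\theta)\ge F(P,C_\theta).
\end{equation}

Let $m$ be a large integer. Constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $m$. Replace every beam by $m$ copies, each with $1/m$ of its power. Lemma 1 still holds, now with $K=\Theta(m)$ beams and $q_j=\Theta(1/m)$. We describe an inner block of length $n=m^3$. Put
\begin{gather*}
g_j=\sqrt{q_j}\,h_j,\quad G=[g_1\cdots g_K],\quad \Sigma=I+G^TG,\\
S_X=\tfrac\theta\lambda(I-A^{-1})=\tfrac\theta\lambda G\Sigma^{-1}G^T,\\
w_j=\sqrt{\lambda q_j/\theta},\qquad v_j=1+h_j^TS_Xh_j .
\end{gather*}
Lemma 1 gives $\tr S_X=P$ and $v_j=1-\theta+\theta|h_j|^2/\lambda$. Consequently
\begin{align}
v_jw_j&=\sqrt{\theta/\lambda}\,h_j^Tg_j+(1-\theta)w_j,\label{id1}\\
v_jw_j^2&=|g_j|^2+(1-\theta)w_j^2,\quad \textstyle\sum_jw_j^2=\lambda P/\theta^2.\label{id2}
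\end{align}

\emph{Dictionaries.} Beam $j$ has a dictionary $D_j$ of $M_j$ vectors in $\mathbb R^n$, with $M_j$ specified below. Draw independently a standard Gaussian $d\times n$ matrix $\Xi$, uniform indices $J_j\in\{1,\dots,M_j\}$, and standard Gaussian dictionary entries. Then add $\Xi^Tg_j$ to entry $J_j$ of $D_j$. Call the result $c_j$, the \emph{true entry}.

All terminals know $D=(D_j)$. The tuple $J=(J_j)$ is the input letter of the inner block, and its input distribution is its conditional law given $D$. The matrix $\Xi$ serves only to define this law.

\emph{Transmitted block.} Let $U$ have rows $\hat c_j^T$, where $\hat c=c/|c|$. The matrix with rows $c_j^T$ has independent $\mathcal N(0,\Sigma)$ columns. Also $\|\Sigma\|=O(1)$ in operator norm, and $\Sigma_{jj}=1+O(1/m)$. The singular values of a standard Gaussian $K\times n$ matrix lie within $2\sqrt K$ of $\sqrt n$ with probability at least $1-2e^{-K/2}$ \cite{ds}. Since $\sqrt{K/n}=O(1/m)$, there is a constant $a$ such that
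\[
\cE=\{\|UU^T-\Sigma\|\le a/m\}
\]
has probability at least $1-1/m$. On $\cE$ the user sends
\[
X=\sqrt{n\theta/\lambda}\;G(UU^T)^{-1}U,
\]
and otherwise it sends $X=0$. On $\cE$ we have exactly
\begin{equation}\label{align}
X\hat c_j=\sqrt{n\theta/\lambda}\;g_j,
\end{equation}
and $XX^T/n=\frac\theta\lambda G(UU^T)^{-1}G^T=S_X+O(1/m)$. So for some constant $b$, in all cases,
\begin{equation}\label{power}
\frac{\tr XX^T}n\le P+\frac bm,\quad 1+\frac{|X^Th_j|^2}n\le v_j\Big(1+\frac bm\Big).
\end{equation}

\emph{Relays.} Let $p_j$ be the probability that a standard Gaussian exceeds $\sqrt n(1-\theta)w_j$. Give beam $j$ its own \emph{pool} of relays of type $k(j)$. The pool has $r=m\lceil\log m\rceil$ groups of $s_j=\lceil1/(mp_j)\rceil$ relays, so its size is $L_j=rs_j$. Set
\begin{equation}\label{M}
M_j=\Big\lfloor\frac1{mL_j}\exp\frac{nv_jw_j^2}{2(1+b/m)}\Big\rfloor.
\end{equation}
Since $nw_j^2=\Theta(m^2)$, the Gaussian tail estimate and (\ref{id2}) give
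\begin{align}
\log L_j&=\tfrac n2(1-\theta)^2w_j^2+O(\log m),\label{logL}\\
\log M_j&=\tfrac n2|g_j|^2+\tfrac n2\theta(1-\theta)w_j^2+O(m).\label{logM}
\end{align}

A relay $i$ in pool $j$ forms $y=Y_i^Tu_j=X^Th_j+N$, where $N$ is standard Gaussian in $\mathbb R^n$. An entry $c$ of $D_j$ \emph{passes} at this relay if
\[
\langle y,\hat c\rangle\ge\sqrt n\,v_jw_j .
\]
Call the relay \emph{lucky} if $\langle N,\hat c_j\rangle\ge\sqrt n(1-\theta)w_j$. Given $(D,J)$, the relays are lucky independently, with probability $p_j$ in pool $j$. By (\ref{id1}) and (\ref{align}), on $\cE$ the true entry passes exactly at the lucky relays. Off $\cE$ it can pass only at lucky relays.

\emph{Acknowledgments.} There are $r$ rounds. In round $\ell$, group $\ell$ of pool $j$ is active unless beam $j$ has been acknowledged. An active relay at which some entry passes sets its report $V_i$ to the least passing index. Every other relay has $V_i=0$. After each round the destination learns the flags $\phi_i=1\{V_i\ne0\}$ of that round. It then broadcasts $K$ bits, acknowledging each beam that has a raised flag.

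\head{Lemma 3} For large $m$ and each pool $j$:
\begin{enumerate}
\item The expected number of passes by entries other than the true one is at most $1/m$.
\item The expected number $\nu_j$ of raised flags is at most $1+3/m$.
\item With probability at least $1-3/m$, there is a nonzero report and all nonzero reports equal $J_j$.
\end{enumerate}
\head{Proof} See Appendix \ref{app3}.

The correlation between the true entries reduces the entropy of $J$ given $D$. The next lemma shows how much remains.

\head{Lemma 4} Uniformly over all sets $\cS$ of beams,
\begin{multline*}
\frac{H(J_\cS|D)}n\ge\frac12\log\det\Big(I+\sum_{j\in\cS}g_jg_j^T\Big)\\
+\frac{\theta(1-\theta)}2\sum_{j\in\cS}w_j^2-O(1/m).
\end{multline*}
\head{Proof} See Appendix \ref{app4}.

\subsection{System rate}
\head{Theorem 2} For fixed channel matrices and all $P,C>0$, as $L\to\infty$,
\[
F(P,C)-O\big((\log L)^{-1/2}\big)\le R_L^{\rm fb}(P,C)\le F(P,C).
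\]
The lower bound is achieved with a feedback rate of $O(\log\log L/\sqrt{\log L})$.

\head{Proof} The upper bound is Theorem 1. If $C\le B(P)$, then $F=C$ and DF suffices. Let $C>B(P)$. By Lemma 1, $C_\theta$ is continuous in $\theta$. It tends to $B(P)$ as $\theta\to1$ and to infinity as $\theta\to0$. Choose $\theta$ with $C_\theta=C$.

\emph{Outer code.} Fix $m$ and use many inner blocks with independent copies of $D$. Write $V=(V_i)$ and $\phi=(\phi_i)$. The quantities $I(J;V|D)$, $H(V|\phi,D)$ and $\Pp(\phi_i=1)$ are averages of finitely many bounded functions of $D$. By Carath\'eodory's theorem we can give $D$ a finite support without changing them. The usual coding theorems for finite alphabets \cite{egk} then apply.

For each message and inner block, draw $J$ independently from its law given that block's $D$. Averaged over this codebook, the triples $(D,J,V)$ of successive blocks are i.i.d. Transmission has three steps.
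\begin{enumerate}
\item In its round, each relay sends its flags for all blocks, using a fixed-length source code of rate slightly above $H(\phi_i)$. The destination acknowledges for all blocks.
\item After the last round, the relays send their reports by Slepian--Wolf coding, at a sum rate slightly above $H(V|\phi,D)$.
\item The destination decodes the message from the reports. This succeeds at any rate below $I(J;V|D)$.
\end{enumerate}
Each step fails with vanishing probability, so we can fix good realizations of the dictionaries and codes. The power bound (\ref{power}) holds for every realization.

\emph{Rate.} By Lemma 3 and Fano's inequality,
\[
H(J|V)\le\sum_j\big(\log2+\tfrac3m\log M_j\big)=O(n/m).
\]
Lemma 4 for the set of all beams, together with (\ref{id2}), now gives
\[
I(J;V|D)\ge nR_\theta-O(n/m).
\]

\emph{Overhead.} Since $\phi$ is a function of $V$,
\[
H(V|\phi,D)\le I(J;V|D)+H(V|J,\phi).
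\]
Given $(J,\phi)$, a nonzero report is described by whether it is correct and, if it is not, by its value. Lemma 3 therefore gives
\[
H(V|J,\phi)\le\sum_j\big(\nu_j\log2+\tfrac1m\log M_j\big)=O(n/m).
\]
By concavity of the binary entropy, the entropies $H(\phi_i)$ in pool $j$ sum to at most $\nu_j\log(eL_j/\nu_j)\le1+\nu_j\log L_j$. Using (\ref{logL}) and (\ref{id2}), the overhead per channel use is at most
\begin{equation}\label{overhead}
\big(\max_j\nu_j\big)\rho_\theta+O(1/m),
\end{equation}
which is at most $\rho_\theta+O(1/m)$.

\emph{Constraints.} Idling for part of the time scales the rate, overhead and power by a common factor. First idle, if necessary, to bring the rate down to $R_\theta$. Then idle for a further fraction $O(1/m)$ to meet the constraints $P$ and $C$. By (\ref{touch}), the remaining rate is at least $F(P,C)-O(1/m)$.

The pools contain $e^{O(m^2)}$ relays, so $m$ can be of order $\sqrt{\log L}$. The feedback rate is at most $Kr/n=O(\log m/m)$. Time sharing over cyclic shifts of the relays within each type equalizes their link rates.\done

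The proof applies to every $\theta\in(0,1)$ with $C=C_\theta$. Together with Theorem 1 it shows that
\begin{equation}\label{param}
F(P,C_\theta)=R_\theta .
\end{equation}

\section{Flat frequency response analysis}\label{flatsec}
\subsection{System rates}
For the flat channel $F$ is the expression (\ref{flat}), and $\lambda=\theta/(P+\theta)$. Above the DF rate, the limiting capacity curve is traced by
\begin{align}
R_\theta&=\frac12\log\Big(1+\frac P\theta\Big)+\frac{(1-\theta)P}{2(P+\theta)},\nonumber\\
C_\theta&=\frac12\log\Big(1+\frac P\theta\Big)+\frac{(1-\theta)P}{2\theta(P+\theta)}.\label{flatparam}
\end{align}
As $C\to\infty$ we have $2\theta C\to1$, so $F=\frac12\log(2ePC)+o(1)$. By (\ref{cf}), CF achieves at most $\frac12\log(1+2PC)$. In this regime the gain over Gaussian CF is thus at least a factor $e$, or $4.3$ dB, in power.

\subsection{Operation without feedback}
Without acknowledgments, the number of reports of each beam is nearly Poisson. Some beams are missed and others are reported more than once. The scheme still improves on time sharing.

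\head{Theorem 3} Consider the flat channel without feedback. Let $0<\theta<1$, $\alpha>0$, $\beta=1-e^{-\alpha}$, and
\[
R(\theta,\alpha)=\frac12\log\Big(1+\frac{\beta P}\theta\Big)+\frac{\beta(1-\theta)P}{2(P+\theta)}.
\]
Then
\begin{equation}\label{nofb}
\liminf_{L\to\infty}R_L^0(P,C)\ge\min\{R(\theta,\alpha),\,C-\alpha\rho_\theta\}.
\end{equation}
Moreover, the left side is strictly larger than $R_{TS}$ whenever $C>\frac12\log(1+P)$.

\head{Proof} Use the scheme of Section \ref{scheme}, in which now $K=m$ and $g_j^2=P/(\theta m)$. Make each pool a single group of $L_j=\lceil\alpha/p_j\rceil$ relays that are always active, and define $M_j$ by (\ref{M}). Then (\ref{logL}), (\ref{logM}), Lemma 4 and part 1 of Lemma 3 hold with the same proofs. Also $\nu_j\le L_jp_j+1/m\le\alpha+2/m$. So the overhead (\ref{overhead}) is at most $\alpha\rho_\theta+O(1/m)$.

Let $\cS$ be the set of beams whose pool has a lucky relay. It is independent of $(D,J)$, and $|\cS|/m\to\beta$ in probability. Let $W_j=J_j$ for $j\in\cS$, and $W_j=0$ otherwise. The largest report in pool $j$ equals $W_j$ unless $\cE$ fails or a wrong entry passes. Fano's inequality gives $H(W|V)=O(n/m)$, and hence
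\begin{align*}
I(J;V|D)&\ge I(J;W|D)-H(W|V)\\
&=H(J_\cS|D,\cS)-O(n/m).
\end{align*}
By Lemma 4 this is at least $nR(\theta,\alpha)-o(n)$. The outer code and idling now give (\ref{nofb}).

For the last claim, let $(T,E,\varrho)$ attain (\ref{ts}). Suppose first that $TE\varrho=0$, so that $R_{TS}\le B(P)$. Take $\theta=1-\delta$ and $\alpha=2\log(1/\delta)$. As $\delta\to0$,
\[
R(\theta,\alpha)=B(P)+\frac{\delta P}{1+P}+O(\delta^2),\qquad\alpha\rho_\theta\to0 .
\]
Both terms in (\ref{nofb}) then exceed $B(P)$ for small $\delta$.

Otherwise, put $P'=E/T$ and $\rho=\varrho/T$. Replace the CF phase by our scheme with power $P'$ and $\alpha=2\rho\theta$. Its limiting overhead is $\rho(1-\theta)^2P'/(P'+\theta)<\rho$. As $\theta\to0$, its rate is
\[
\frac12\log(1+2\rho P')+\theta\,\frac{\rho(1+\rho P')}{1+2\rho P'}+O(\theta^2).
\]
For small $\theta$ the two phases together have rate $\Psi'>\Psi$ and overhead $\varrho'<\varrho$. With idling they achieve, in the limit, $\min\{\Psi',C-\varrho'\}>R_{TS}$.\done

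\subsection{Results}
Take $P=3$ and a total fronthaul of 2 bits, where two relays achieve 1 bit with either DF or CF \cite{kps}. Numerically, $R_{TS}$ is about $1.24$ bits. With many relays and no feedback, Theorem 3 with $\theta=0.54$ and $\alpha=2$ gives $1.51$ bits. With acknowledgments the limiting capacity is $1.70$ bits.

\section{Frequency-selective case analysis}\label{selective}
Now the user sends a scalar sequence, which is zero outside the block. A relay of type $k$ observes its full convolution with a real filter of memory at most $\tau$, plus white Gaussian noise of unit variance. Let $H_k(f)$, $0\le f\le1$, be the frequency responses, not all zero. Put $\Gamma(f)=\max_k|H_k(f)|^2$ and
\[
B_{\rm wf}(\Pi)=\max_{S\ge0,\ \int S\le\Pi}\int_0^1\tfrac12\log\big(1+S(f)\Gamma(f)\big)\,df .
\]
Identical filters, as in \cite{kps}, correspond to a single type.

\head{Theorem 4} For this channel and all $P,C>0$,
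\begin{equation}\label{filtered}
\lim_{L\to\infty}R_L^{\rm fb}(P,C)=\min_{0<\theta\le1}\{\theta C+(1-\theta)B_{\rm wf}(P/\theta)\}.
\end{equation}
A feedback rate tending to zero suffices. For every $L$, at rates above the right side the probability of correct decoding tends to zero.

\head{Proof} For $d>\tau$, let $H_k$ be the $d\times d$ circulant matrix of filter $k$, and let $B_d$ be the corresponding function (\ref{B}). The real Fourier basis $(e_l)$ diagonalizes every $H_k^TH_k$, with eigenvalues $|H_k(l/d)|^2$. Let $\Gamma_d$ be the matrix with eigenvalues $\Gamma(l/d)$ in this basis.

We claim that $B_d$ is the water-filling capacity of the gains $\Gamma(l/d)$. Since $H_k^TH_k\preceq\Gamma_d$, we can write $H_k=O_k\Gamma_d^{1/2}$ with $\|O_k\|\le1$. Then $\sum H_k^TQ_kH_k=\Gamma_d^{1/2}Q\Gamma_d^{1/2}$ for some $Q\succeq0$ with $\tr Q\le\sum\tr Q_k$, so $B_d$ is at most that capacity. It is attained by placing the power of each frequency $l$ along $H_ke_l$, for a type $k$ that is strongest there. As $\Gamma$ is continuous,
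\begin{equation}\label{limit}
B_d(d\Pi)/d\to B_{\rm wf}(\Pi)\quad\text{as }d\to\infty .
\end{equation}

A code of length $n$, padded with $\tau$ zeros, is a code for one use of the circulant channel with $d=n+\tau$. Theorem 1 and (\ref{limit}) give the converse.

For achievability, apply Theorem 2 to the circulant channel with power $dP$ and fronthaul $dC$, and give each input vector a cyclic prefix of length $\tau$. We may first apply a fixed cyclic shift to all input vectors, since the relays can undo it. For some shift, the prefix energy averaged over messages is at most $\tau P$ per vector. Keep the messages for which it is at most $2\tau P$. At least half remain, so the error probability at most doubles. Allotting $d+2\tau$ channel uses to each vector meets both constraints. The rate obtained as $L\to\infty$ is
\[
\frac d{d+2\tau}\min_\theta\{\theta C+(1-\theta)B_d(dP/\theta)/d\}.
\]
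The functions in (\ref{limit}) are monotone, and their limit is continuous and unbounded. So the convergence is uniform on compact sets, and the minimizing $\theta$ stays away from zero. Letting $d$ grow slowly enough with $L$ gives (\ref{filtered}) with vanishing feedback rate.\done

\section{Optimal solution properties}\label{properties}
\head{Proposition 1} Let $C>B_{\rm wf}(P)$. There are $\theta\in(0,1)$ and $\lambda>0$ such that, with $x(f)=\max\{1,\Gamma(f)/\lambda\}$, the densities
\begin{align*}
S(f)&=\max\{0,\ \theta/\lambda-\theta/\Gamma(f)\},\\
C(f)&=\tfrac12\log x(f)+\tfrac{1-\theta}{2\theta}\big(1-1/x(f)\big),\\
R(f)&=\tfrac12\log x(f)+\tfrac{1-\theta}{2}\big(1-1/x(f)\big)
\end{align*}
integrate to $P$, to $C$ and to the capacity (\ref{filtered}), respectively. At each frequency, $R(f)$ is the flat capacity (\ref{flat}) for power $S(f)\Gamma(f)$ and fronthaul $C(f)$.

\head{Proof} For each $\theta$ choose $\lambda$ so that $\int S=P$. Then $\int\frac12\log x=B_{\rm wf}(P/\theta)$. The integral of $C(f)$ is continuous in $\theta$, equals $B_{\rm wf}(P)$ at $\theta=1$ and diverges as $\theta\to0$. Choose $\theta$ so that it equals $C$. Then
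\[
\textstyle\int R=\theta C+(1-\theta)B_{\rm wf}(P/\theta).
\]
Since $S\Gamma=\theta(x-1)$, the last claim follows from (\ref{param}) and (\ref{flatparam}). Hence for every $\theta'\in(0,1]$,
\[
R(f)\le\theta'C(f)+\tfrac{1-\theta'}2\log\big(1+S(f)\Gamma(f)/\theta'\big).
\]
Integration gives $\int R\le\theta'C+(1-\theta')B_{\rm wf}(P/\theta')$. So $\theta$ attains the minimum in (\ref{filtered}).\done

The optimal power density is ordinary water-filling with the noise multiplied by $\theta$. The time sharing solution of \cite{kps} divides the band between DF and CF. Here all active frequencies use one scheme with one value of $\theta$.

\section{Conclusions and outlook}\label{conclusions}
With many relays and broadcast acknowledgments, the Gaussian primitive diamond channel has the capacity (\ref{F}) at every power and fronthaul rate. It is attained by partial decoding, with no quantization at the relays.

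Two limitations remain. Our construction uses $e^{O(1/\epsilon^2)}$ relays to come within $\epsilon$ of the limit, and we claim no improved rate for two relays. Without feedback, the limiting capacity of the flat channel lies between the bounds of Theorems 3 and 1. We do not know whether the loss from duplicate and missed reports is unavoidable there.

\appendices
\section{Lemma 1 Proof}\label{app1}
Let $(Q_k)$ attain (\ref{B}) and put $A=I+\sum H_k^TQ_kH_k$. Let $\lambda>0$ be the largest eigenvalue among the matrices $H_kA^{-1}H_k^T$. By first-order optimality, $(Q_k)$ maximizes the linear function $\sum\tr(Q_k'H_kA^{-1}H_k^T)$ over all feasible $(Q_k')$. This maximum is $\lambda\Pi$. So $\sum\tr Q_k=\Pi$, and each $Q_k$ is supported on the $\lambda$-eigenspace of $H_kA^{-1}H_k^T$. Take as beams the orthonormal eigenvectors $u_j$ of the $Q_k$ that have positive eigenvalues $q_j$. Then $h_j^TA^{-1}h_j=\lambda$, and
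\[
\tr(I-A^{-1})=\sum_jq_jh_j^TA^{-1}h_j=\lambda\Pi .
\]
Finally, $(A-I)/\Pi$ maximizes the strictly concave function $M\mapsto\log\det(I+\Pi M)$ over a compact convex set that does not depend on $\Pi$. It is therefore unique and continuous in $\Pi$, and so are $B$ and $\lambda$.\done

\section{Lemma 3 Proof}\label{app3}
1) Given $J$, a wrong entry has a uniform direction $\hat c$ that is independent of $X$ and of the noise. For a unit vector $e$,
\[
\E\langle e,\hat c\rangle^{2l}=\frac{(2l-1)!!}{n(n+2)\cdots(n+2l-2)}\le\frac{(2l-1)!!}{n^l},
\]
and the odd moments vanish. Averaging first over the noise and then over $\hat c$, we get for real $z$
\[
\E\big[e^{z\langle y,\hat c\rangle}\,\big|\,X\big]\le\exp\Big(\frac{z^2}2\Big(1+\frac{|X^Th_j|^2}n\Big)\Big).
\]
By (\ref{power}) and Chernoff's bound, the entry passes at a given relay with probability at most $\exp(-nv_jw_j^2/(2(1+b/m)))$. Multiply by $L_jM_j$ and use (\ref{M}).

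2) Given $(D,J)$, the true entry passes independently at the relays of the pool, with a common probability $0<p\le p_j$. A group is active only if the true entry passed in no earlier group. So the expected number of active relays at which it passes is at most
\[
\sum_{\ell\ge0}(1-p)^{s_j\ell}s_jp\le\frac{s_jp}{1-e^{-s_jp}}\le1+s_jp\le1+\frac2m ,
\]
because $p_j\le1/m$ for large $m$. Every other raised flag needs a wrong pass, and part 1 bounds those.

3) The conclusion holds unless $\cE$ fails, a wrong entry passes, or the pool has no lucky relay. The first two events have probability at most $1/m$ each. The third has probability at most $e^{-L_jp_j}\le e^{-r/m}\le1/m$.\done

\section{Lemma 4 Proof}\label{app4}
Let $\gamma_j$ be the law of $M_j$ independent standard Gaussian vectors, and put $\varepsilon_j=\E\KL(P_{D_j|\Xi}\|\gamma_j)$. Given $\Xi$, the pairs $(J_j,D_j)$ are independent. Given also $J_j$, the law of $D_j$ is $\gamma_j$ with one entry shifted by $\xi=\Xi^Tg_j$. Therefore
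\[
I(\Xi;D)\le\sum_j\varepsilon_j,\qquad I(J_\cS;D|\Xi)\le\frac n2\sum_{j\in\cS}|g_j|^2 .
\]
The pair $(D,J_\cS)$ determines the true entries $c_\cS$, and $(\Xi,c_\cS)$ is independent of $J_\cS$. So
\[
I(\Xi;D|J_\cS)\ge I(\Xi;c_\cS)=\frac n2\log\det\Big(I+\sum_{j\in\cS}g_jg_j^T\Big).
\]
By the chain rule,
\begin{multline*}
H(J_\cS|D)=\sum_{j\in\cS}\log M_j-I(\Xi;D)\\-I(J_\cS;D|\Xi)+I(\Xi;D|J_\cS).
\end{multline*}
Since $Km=O(n/m)$, the lemma follows from (\ref{logM}) once we show that $\varepsilon_j=O(m)$.

Put $\Lambda(c)=\exp(\langle c,\xi\rangle-|\xi|^2/2)$. The density of $P_{D_j|\Xi}$ with respect to $\gamma_j$ is the average of $\Lambda$ over the dictionary. Each wrong entry has $\E[\Lambda|\Xi]=1$, so Jensen's inequality gives
\begin{align*}
\varepsilon_j&\le\E\log\big(1+\Lambda(c_j)/M_j\big)\\
&\le\log2+\E\max\{0,\log\Lambda(c_j)-\log M_j\}.
\end{align*}
The variable $\log\Lambda(c_j)$ has mean $n|g_j|^2/2$ and variance $n|g_j|^2+n|g_j|^4/2=O(m^2)$. By (\ref{logM}), $\log M_j$ exceeds this mean for large $m$. The last expectation is thus at most the standard deviation, which is $O(m)$.\done

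\end{document}
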